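\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\usepackage[lined,boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}

\title{Maximizing Non-monotone Submodular Functions over Packing Polytopes of Small Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We ask how much of the factor $1-1/e$ of the continuous greedy process must be given up for non-monotone functions when the packing polytope lies in a small cube $[0,p]^X$. Let $\alpha\in[1/e,1]$ solve $\alpha+p(1-\alpha+\alpha\ln\alpha)=1-1/e$. For $p\le0.28$ we prove that the best factor achievable with polynomially many value queries is
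\[
\alpha-\Theta\big(p\,e^{-C/p}\big),\qquad C=\frac{1}{1+(e-1)\ln(1-1/e)}\approx4.72 .
\]
The loss is therefore about $0.078p$ for small $p$, where the best earlier guarantee loses $0.264p$. The exponentially small term appears in both the algorithm and the hardness result.

The algorithm works for every $p\le1/2$. At $p=1/2$ it raises the known factor from $0.5$ to $0.577$, and $0.581$ is impossible. The same bounds hold for choosing an independent set of a matroid when each chosen element survives with probability at most $p$.

\section{Introduction}
The continuous greedy process maximizes the multilinear extension of a monotone submodular function over a solvable polytope within a factor $1-1/e$ \cite{CCPV11}. Fadaei, Fazli and Safari \cite{FFS11} applied the process to non-monotone functions. Their main lemma keeps the factor $1-1/e$ but subtracts a correction, and their algorithm reruns the process after cutting the polytope with an upper bound on each coordinate. This suggests a question. If those upper bounds are small, how large a correction is really necessary?

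\begin{definition}
Let $X$ be a set of $n$ elements. A function $f\colon2^X\to\mathbb R_+$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq X$. Its multilinear extension is $F(y)=\mathbf E[f(R)]$, where $R$ contains each $i$ independently with probability $y_i$.
\end{definition}

\begin{definition}
A polytope $P\subseteq[0,1]^X$ is a packing polytope if $0\le x\le y\in P$ implies $x\in P$. It is solvable if linear functions can be maximized over it in polynomial time. It has height at most $p$ if $P\subseteq[0,p]^X$.
\end{definition}

We are given a value oracle for $f$ and a solvable packing polytope $P$, and we write $\OPT=\max_{y\in P}F(y)$. Let $\rho(p)$ be the supremum of the factors that a randomized polynomial-time algorithm can guarantee, in expectation, on all instances of height at most $p$.

\paragraph{Background}
Without a bound on the height, the factor $0.13$ of \cite{FFS11} was surpassed by $0.325$ \cite{CVZ14}, by $1/e$ for the measured continuous greedy process \cite{FNS11}, and later by $0.401$ \cite{BF24}. Oveis Gharan and Vondr\'ak \cite{OV11} showed that $0.478$ is impossible.

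In the usual analysis the height enters through the inequality $F(x\vee y)\ge(1-\|y\|_\infty)F(x)$ of \cite{FNS11}. For the unmodified process used in \cite{FFS11} it gives $dF/dt\ge(1-pt)\OPT-F$, and hence the factor $1-(1+p)/e$. Mualem and Feldman \cite{MF22} showed that the measured process achieves $m(1-1/e)+(1-m)/e$ when every superset of a set retains an $m$ fraction of its value. The function $A\mapsto F(p\one_A)$ has this property with $m=1-p$, which gives $1-1/e-(1-2/e)p$. We know of no better earlier guarantee for $p\le1/2$.

\subsection{Our Results}
Throughout, $0<p\le1/2$. Define $\alpha\in(1/e,1-1/e)$ and $\beta,\gamma,\cE$ by
\begin{equation}\label{eq:alpha}
\gamma=1-\alpha+\alpha\ln\alpha,\qquad \beta=p\gamma,\qquad \alpha+\beta=1-1/e,\qquad \cE=\beta e^{-1/(e\beta)}.
\end{equation}
The solution is unique because $\alpha+p\gamma$ increases with $\alpha$ on this interval. Theorems \ref{thm:alg} and \ref{thm:hard} give
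\[
\rho(p)\ge\alpha-69\,\cE\quad(p\le1/2),\qquad\qquad \rho(p)\le\alpha-\cE/40\quad(p\le0.28).
\]
Since $\gamma=1/(eC)+O(p)$, we have $\cE=\Theta(pe^{-C/p})$. The two bounds therefore determine every term of the expansion
\[
\rho(p)=1-1/e-(0.0779\ldots)\,p-O(p^2)
\]
in powers of $p$. They also show that $\rho$ differs from the analytic function $\alpha$ that has this expansion.

For $0.28<p\le1/2$ our bounds are close but do not match in this sense; see Table \ref{tab}. We do not determine $\rho(p)$ for $p>1/2$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Height} & \textbf{Unmodified process} & \textbf{\cite{MF22}} & \textbf{Our algorithm} & \textbf{Our hardness}\\
\hline\hline
$1/10$ & $0.5953$ & $0.6056$ & $0.6239$ & $0.6240$\\ \hline
$1/4$ & $0.5401$ & $0.5660$ & $0.6100$ & $0.6101$\\ \hline
$1/3$ & $0.5094$ & $0.5440$ & $0.6011$ & $0.6012$\\ \hline
$1/2$ & $0.4481$ & $0.5000$ & $0.5770$ & $0.5806$\\ \hline
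\end{tabular}
\caption{Guarantees (rounded down) and upper bounds on $\rho(p)$ (rounded up).}
\label{tab}
\end{table}

\subsection{Preliminaries}
\paragraph{Scaling}
Put $M=1/p$, $G(x)=F(px)$ and $Q=MP\subseteq[0,1]^X$. We maximize $G$ over $Q$, knowing that $G$ is multilinear and non-negative on the larger cube $[0,M]^X$. By submodularity $\nabla G$ is antitone: $x\le x'$ implies $\nabla G(x)\ge\nabla G(x')$. Hence, if $v\ge0$, if $x$ and $x+v$ lie in $[0,M]^X$, and if $\lambda\in[0,1]$, then
\begin{gather}
\nabla G(x+v)\cdot v\le G(x+v)-G(x)\le\nabla G(x)\cdot v,\label{eq:grad}\\
G(x+\lambda v)\ge(1-\lambda)G(x)+\lambda G(x+v)\ge(1-\lambda)G(x).\label{eq:conc}
\end{gather}
In running times $p$ is fixed and real arithmetic has unit cost.

\paragraph{Online Linear Optimization}
We use the online Frank--Wolfe algorithm of Hazan and Kale \cite{HK12}. Let $K$ be a compact convex set of diameter at most $D_0$. In round $j$ the algorithm makes one linear optimization over $K$, deterministically chooses $q^j\in K$, and then receives a vector $w^j$ whose Euclidean norm is at most a known bound $B$. For every such sequence and every $o\in K$,
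\begin{equation}\label{eq:regret}
\sum_{j=1}^N w^j\cdot(o-q^j)\le O(BD_0N^{3/4}).
\end{equation}

\paragraph{Randomized Pipage Rounding}
A point $x$ of a matroid polytope $P(\mathcal M)$ can be rounded in polynomial time to a random independent set whose expected value under a submodular function is at least the value of its multilinear extension at $x$ \cite{CCPV11,V13}.

\subsection{Recent Developments}
For unrestricted height, Aggarwal and Lu \cite{AL26} obtained the factor $4/9$, and Aggarwal and Du \cite{AD26} obtained $2\sqrt3-3\approx0.4641$. The upper bound has dropped to $8/17$ \cite{FK26} and then to $0.47044$ \cite{AL26}. Chen et al.\ \cite{CGLSZ27} characterize the optimal factor as an infimum over a family of ``balanced'' test functions.

We borrow two frameworks from this line of work. The first, due to Pedramfar and Aggarwal \cite{PA24}, is to prove an approximation inequality up to a linear term and to remove that term by online learning. The map $q\mapsto1-e^{-q}$, the separate treatment of small and large coordinates, and the contraction towards an interior point all appear in this setting in \cite{AD26}. The second is the balanced form \cite{CGLSZ27} of Vondr\'ak's symmetry gap \cite{V13}. Our contributions are the inequality of Lemma \ref{lem:main} and the instance of Section \ref{sec:instance}, which extends that of \cite{OV11}.

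\section{Packing Polytope Constraint}
In this section we construct a map $h$ with $h(q)\le q$ such that $G(h(q))\ge(\alpha-69\cE)G(o)$ for all $o$, up to a term linear in $o-q$. It helps to think of $o$ as an unknown $0/1$ vector and of $q_i$ as the probability that $o_i=1$.

A greedy process loses value because the coordinates it raises outside $o$ damage the value of $o$. The usual bound on this damage pushes those coordinates up to $M$ and uses $G\ge0$. We show that the coordinates inside $o$ use up their share of this allowance, which leaves less for the others. This is immediate at points that do not depend on $o$. To pass to such a point we run a second, much longer process, whose endpoint gains almost nothing from the addition of $o$.

\subsection{Two continuous greedy processes}
Put $q^*=\ln(1/\alpha)$. The line $\alpha s+\gamma$ is tangent to $1-e^{-s}$ at $s=q^*$. Define
\[
h(s)=\begin{cases}1-e^{-s},&0\le s\le q^*,\\ \alpha s+\gamma,&q^*\le s\le1,\end{cases}
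\]
so that $1-e^{-s}\le h(s)\le\min\{s,\alpha s+\gamma\}$. We apply $h$ to vectors coordinatewise. The analysis uses the parameters
\[
\kappa=3.1\beta,\qquad T=\frac{1/e-\kappa}{\beta},\qquad \Delta=\kappa e^{-T},\qquad \theta=-\ln\big(1-e(\beta+\Delta)\big).
\]
Note that $\Delta=3.1e^{3.1}\cE<69\cE$.

\begin{claim}\label{claim}
We have (i) $T>1$ and $0<\theta<0.45<q^*<0.55$; (ii) $p\theta(1/e+\beta+\kappa)\le\beta$; and (iii) $4.1(\gamma-\beta)\ge1-2/e-\beta$.
\end{claim}
\begin{proof}
At $\alpha=0.58$ the formula for $\gamma$ gives $0.10405\ldots$, and then $\alpha+\gamma/2<1-1/e$. So the solution of \eqref{eq:alpha} has $0.58<\alpha<1-1/e$. This gives the bounds on $q^*$, and $\beta<0.0522$. Hence $T>3.947$, $\Delta<0.06\beta$ and $e(\beta+\Delta)<2.882\beta<0.151$. From $-\ln(1-z)\le z/(1-z)$ we get $\theta<3.4\beta<0.18$, which proves (i).

The left side of (ii) is at most $1.7\beta(0.368+4.1\cdot0.0522)<\beta$.

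For (iii), the expression $4.1\gamma-3.1(1-1/e-\alpha)$ has derivative $4.1\ln\alpha+3.1>0$ for $\alpha\ge0.58$. At $\alpha=0.58$ it exceeds $0.265>1-2/e$.
\end{proof}

Fix $q\in[0,1]^X$. Let $D=\{i:q_i\ge\theta\}$ be the set of dense coordinates and $S=X\setminus D$ the set of sparse ones. Our two processes are
\[
y_i(t)=1-e^{-tq_i}\quad(0\le t\le1),\qquad
Y_i(t)=\begin{cases}1,&i\in D,\\1-e^{-tq_i},&i\in S,\end{cases}\quad(0\le t\le T).
\]
Both solve the measured greedy equation $\dot x_i=(1-x_i)q_i$. Write $Y=Y(T)$, and note that both stay in the box $[0,Y]$. For a function $g$ on this box put
\[
\cI[g]=\int_0^1e^{t-1}g(y(t))\,dt+\kappa\int_0^Te^{t-T}g(Y(t))\,dt .
\]
In particular $\cI[1]=(\alpha-\Delta)+(\beta+\kappa)$.

\begin{lemma}\label{lem:avg}
If $g$ is non-decreasing on $[0,Y]$, has antitone gradient, and $g(0)=0$, then $\cI[g]\ge(\beta+\kappa)g(Y)$.
\end{lemma}
\begin{proof}
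Write $Y=\one_D+Y_S$, $g_1=g(\one_D)\ge0$ and $g_2=g(Y)-g_1\ge0$. For $a,b\in[0,1]$, the antitone gradient gives
\[
g(a\one_D+bY_S)\ge g(a\one_D)+g(\one_D+bY_S)-g(\one_D)\ge ag_1+bg_2 .
\]
By concavity of $1-e^{-tq_i}$ in $t$ and the choice of $\theta$,
\[
y(t)\ge e(\beta+\Delta)t\,\one_D+(t/T)Y_S,\qquad Y(t)\ge\one_D+(t/T)Y_S .
\]
Since $\int_0^1te^{t-1}dt=1/e$ and $\int_0^Tte^{t-T}dt\ge T-1$, we obtain
\[
\cI[g]\ge\big(\beta+\Delta+\kappa(1-e^{-T})\big)g_1+\Big(\kappa+\frac{1/e-\kappa}{T}\Big)g_2=(\beta+\kappa)(g_1+g_2).\qedhere
\]
\end{proof}

Define
\[
r_i=\cI[x_i]-(\beta+\kappa)Y_i,\qquad w^{(1)}_i=\cI\big[(1-x_i)\,\partial_iG(x)\big].
\]
Lemma \ref{lem:avg} with $g(x)=x_i$ shows that $r\ge0$. In Lemmas \ref{lem:greedy}--\ref{lem:sparse} we fix $o\in\{0,1\}^X$ and write $Z=Y\vee o$.

\begin{lemma}\label{lem:greedy}
We have
\begin{align*}
G(h(q))\ge{}&(\alpha-\Delta)G(o)+(\beta+\kappa)G(Z)-\kappa G(Y)-w^{(1)}\cdot(o-q)\\
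&+\sum_{i\in X}(1-o_i)r_i\,\partial_iG(Z)+\sum_{i\in D}\big(h(q_i)-y_i(1)\big)\partial_iG(Y).
\end{align*}
\end{lemma}
\begin{proof}
Along either process $x(t)$, inequality \eqref{eq:grad} gives
\[
G(x)+\frac{d}{dt}G(x)=G(x)+\sum_i(1-x_i)q_i\partial_iG(x)\ge G(x\vee o)-\sum_i(1-x_i)\partial_iG(x)(o_i-q_i).
\]
Multiply by $e^{t-1}$ for the first process and by $\kappa e^{t-T}$ for the second, and integrate. As $G$ is non-negative at both starting points,
\begin{equation}\label{eq:two}
G(y(1))+\kappa G(Y)\ge\cI[G(x\vee o)]-w^{(1)}\cdot(o-q).
\end{equation}
The function $g(x)=G(x\vee o)-G(o)-\sum_i(1-o_i)x_i\,\partial_iG(Z)$ satisfies the hypotheses of Lemma \ref{lem:avg}, because $x\vee o\le Z$ on $[0,Y]$. The conclusion of that lemma reads
\begin{equation}\label{eq:three}
\cI[G(x\vee o)]\ge(\alpha-\Delta)G(o)+(\beta+\kappa)G(Z)+\sum_i(1-o_i)r_i\,\partial_iG(Z).
\end{equation}
Finally, $h(q)$ and $y(1)$ agree on $S$ since $\theta<q^*$, and $y(1)\le h(q)\le Y$. So $G(h(q))\ge G(y(1))+\nabla G(Y)\cdot(h(q)-y(1))$. Combine this with \eqref{eq:two} and \eqref{eq:three}.
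\end{proof}

\subsection{Bounding the damage}
We now bound the two sums in Lemma \ref{lem:greedy}. Let $\psi(s)=\int_0^1e^{t-1}(1-e^{-ts})\,dt$. For $s\in[0,1]$,
\[
\psi(s)\le\min\{s/e,\ 1-2/e\},\qquad (1-s)\psi(s)=1-e^{-s}-(\alpha+\beta)s .
\]
The definition of $r$ gives
\begin{equation}\label{eq:r}
r_i=\psi(q_i)-\beta-\Delta\quad(i\in D),\qquad r_i\le\theta/e-\beta Y_i\quad(i\in S).
\end{equation}
Define a direction $d$ by $d_i=0$ for $i\in S$ and, for $i\in D$, by
\begin{equation}\label{eq:d}
\beta d_i=(1-q_i)r_i+h(q_i)-y_i(1)=h(q_i)-\alpha q_i-\beta-(1-q_i)\Delta .
\end{equation}
The first expression is non-negative, and the second is at most $\gamma-\beta=\beta(M-1)$. Thus $Y+d$ and $Z+d$ lie in $[0,M]^X$. Put
\[
a_i=\int_0^1\partial_iG(Y+sd)\,ds,\qquad w^{(2)}_i=\begin{cases}r_ia_i,&i\in D,\\0,&i\in S.\end{cases}
\]

\begin{lemma}\label{lem:dense}
We have
\begin{multline*}
\sum_{i\in D}\Big((1-o_i)r_i\,\partial_iG(Z)+\big(h(q_i)-y_i(1)\big)\partial_iG(Y)\Big)\\
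\ge(\beta+\kappa)\big(G(Z+d)-G(Z)\big)-\kappa\big(G(Y+d)-G(Y)\big)-w^{(2)}\cdot(o-q).
\end{multline*}
\end{lemma}
\begin{proof}
We first check that $r_i\le4.1\beta d_i=(\beta+\kappa)d_i$ for $i\in D$. If $1-q_i\ge1/4.1$, this follows from the first expression in \eqref{eq:d}. Otherwise $q_i>q^*$, and the second expression, Claim \ref{claim}(iii) and \eqref{eq:r} give
\[
4.1\beta d_i\ge4.1(\gamma-\beta)-\Delta\ge1-2/e-\beta-\Delta\ge r_i .
\]
Let $c_i=\int_0^1\partial_iG(Z+sd)\,ds$. Then $c_i\le\partial_iG(Z)$ and $c_i\le a_i\le\partial_iG(Y)$. So the term of $i$ in the sum is at least
\begin{multline*}
\big((1-o_i)r_i+h(q_i)-y_i(1)\big)a_i-(1-o_i)r_i(a_i-c_i)\\
\ge\beta d_ia_i-r_ia_i(o_i-q_i)-(\beta+\kappa)d_i(a_i-c_i).
\end{multline*}
Sum over $D$, and use $d\cdot a=G(Y+d)-G(Y)$ and $d\cdot c=G(Z+d)-G(Z)$.
\end{proof}

Number the sparse coordinates $1,\dots,\ell$ so that $q_1\ge\dots\ge q_\ell$. Let $W_i$ be the point $Y+d$ with coordinates $1,\dots,i$ raised to $1$. Put $\eta=p\theta/e$, which is at most $\beta$ by Claim \ref{claim}(ii), and
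\[
w^{(3)}_i=\begin{cases}0,&i\in D,\\-(\beta+\kappa-\eta)(1-Y_i)\,\partial_iG(W_{i-1}),&i\in S.\end{cases}
\]

\begin{lemma}\label{lem:sparse}
We have
\[
(\beta+\kappa)G(Z+d)-\kappa G(Y+d)+\sum_{i\in S}(1-o_i)r_i\,\partial_iG(Z)\ge-w^{(3)}\cdot(o-q).
\]
\end{lemma}
\begin{proof}
Let $v_i=(1-o_i)r_i$ on $S$ and $v_i=0$ on $D$. By \eqref{eq:r} and $\eta\le\beta$, we have $r_i/\eta\le M-Y_i$ on $S$. So $Z+d+v/\eta$ lies in $[0,M]^X$ and has non-negative value. By \eqref{eq:grad},
\begin{equation}\label{eq:v}
\nabla G(Z)\cdot v\ge\nabla G(Z+d)\cdot v\ge-\eta\,G(Z+d).
\end{equation}
Let $b_i=G(W_i)-G(W_{i-1})=(1-Y_i)\partial_iG(W_{i-1})$. We pass from $W_0=Y+d$ to $Z+d$ by raising, in order, the sparse coordinates with $o_i=1$. The step for $i$ gains at least $b_i$, so $G(Z+d)\ge G(W_0)+\sum_{i\in S}o_ib_i$.

Since $W_0+M(W_i-W_0)\in[0,M]^X$, inequality \eqref{eq:conc} gives $G(W_i)\ge(1-p)G(W_0)$. Summing by parts, with $q_{\ell+1}$ read as $0$,
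\[
\sum_{i\in S}q_ib_i=\sum_{i=1}^{\ell}(q_i-q_{i+1})\big(G(W_i)-G(W_0)\big)\ge-p\theta\,G(W_0).
\]
Therefore $G(Z+d)\ge(1-p\theta)G(W_0)+\sum_{i\in S}b_i(o_i-q_i)$. Together with \eqref{eq:v}, this shows that the left side of the lemma is at least
\[
\big((\beta+\kappa-\eta)(1-p\theta)-\kappa\big)G(W_0)-w^{(3)}\cdot(o-q).
\]
The coefficient of $G(W_0)$ is at least $\beta-p\theta(1/e+\beta+\kappa)$, which is non-negative by Claim \ref{claim}(ii).
\end{proof}

The vector $w(q)=w^{(1)}+w^{(2)}+w^{(3)}$ does not depend on $o$.

\begin{lemma}\label{lem:main}
For all $q,o\in[0,1]^X$, we have $G(h(q))\ge(\alpha-\Delta)\,G(o)-w(q)\cdot(o-q)$.
\end{lemma}
\begin{proof}
For $o\in\{0,1\}^X$, add Lemmas \ref{lem:greedy}, \ref{lem:dense} and \ref{lem:sparse}. The right side is multilinear in $o$, so the inequality extends to all of $[0,1]^X$.
\end{proof}

\subsection{The Algorithm}
Let $u_i=\max\{x_i:x\in Q\}$, and discard the elements with $u_i=0$. The point $u_i\one_{\{i\}}$ belongs to $Q$ for every $i$, and hence $u/n\in Q$.

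\medskip
\begin{algorithm}[H]
\KwIn{A submodular function $f$, a solvable packing polytope $P$ of height at most $p$, and $\epsilon\in(0,1/2)$}

1. Let $K=(1-\epsilon)Q+\epsilon u/n$. Start online Frank--Wolfe on $K$, using $q_i/u_i$ as coordinates.

2. For $j=1,\dots,N$, take its point $q^j$ and give it an unbiased estimate $\hat w^j$ of $w(q^j)$, computed as in Lemma \ref{lem:est}.

3. Return $p\,h(q^j)$ for a uniformly random $j$.

\caption{Maximization over a packing polytope of small height}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $p\le1/2$. For some $N$ polynomial in $n$ and $1/\epsilon$, Algorithm \ref{alg} returns a point of $P$ whose expected value is at least $(\alpha-\Delta-3\epsilon)\OPT$. In particular $\rho(p)\ge\alpha-69\cE$.
\end{theorem}
\begin{proof}
The output is feasible because $h(q^j)\le q^j\in Q$. Let $x^*$ maximize $G$ over $Q$ and put $o=(1-\epsilon)x^*+\epsilon u/n\in K$. Since $M\ge2$, two applications of \eqref{eq:conc} give $G(o)\ge(1-\epsilon)^2\OPT$.

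Each of $f(\emptyset)$ and $pu_if(\{i\})$ is at most $\OPT$. By submodularity, the sum $V$ of these $n+1$ numbers satisfies $\OPT\le V\le(n+1)\OPT$.

In the coordinates $q_i/u_i$, the set $K$ has diameter at most $\sqrt n$ and the vector received in round $j$ is $(u_i\hat w^j_i)_i$. By Lemma \ref{lem:est} its norm is $O(n^{3.5}/\epsilon)V$. So for a polynomial $N$ the right side of \eqref{eq:regret} is at most $\epsilon N\cdot\OPT$. Given the past, $q^j$ is fixed and $\hat w^j$ has mean $w(q^j)$. Lemma \ref{lem:main} now gives
\[
\frac1N\sum_j\mathbf E\,G(h(q^j))\ge(\alpha-\Delta)G(o)-\frac1N\mathbf E\sum_j\hat w^j\cdot(o-q^j)\ge(\alpha-\Delta-3\epsilon)\OPT.\qedhere
\]
\end{proof}

\paragraph{One matroid and unreliable elements}
Suppose that we choose an independent set of a matroid $\mathcal M$, that each chosen element $i$ then survives independently with a known probability $p_i\in(0,p]$, and that we are paid $f$ of the set of survivors.

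\begin{theorem}\label{thm:matroid}
For $p\le1/2$ and every $\epsilon>0$, the expected payment can be maximized in polynomial time within a factor $\alpha-69\cE-\epsilon$.
\end{theorem}
\begin{proof}
The expected payment is a submodular function of the chosen set, with multilinear extension $x\mapsto F((p_ix_i)_i)$. Apply Theorem \ref{thm:alg} to $P=\{(p_ix_i)_i:x\in P(\mathcal M)\}$, and round the resulting $x$ by randomized pipage rounding.
\end{proof}

\subsection{Estimating the Direction}
The widths $u_i$ may be exponentially small, and then plain sampling of $f$ is not accurate enough. Importance sampling removes the difficulty.

\begin{lemma}\label{lem:est}
For $q\in K$, we can compute in polynomial time a random vector $\hat w$ with mean $w(q)$ such that, always, $u_i|\hat w_i|=O(n^3/\epsilon)\OPT$ for every $i$.
\end{lemma}
\begin{proof}
To estimate $F(z)$, draw $R$ with probabilities $z'_j=\max\{z_j,1/(2n)\}$ and return $f(R)$ times the likelihood ratio of $R$ under $z$ and $z'$. This estimate is unbiased. The ratio is at most $2\prod_{j\in R}\min\{1,2nz_j\}$, and $f(R)\le f(\emptyset)+\sum_{j\in R}f(\{j\})$. With $z=px$, the estimate of $G(x)$ therefore lies between $0$ and $4n(1+\sum_jx_j/u_j)\OPT$.

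The derivative $\partial_iG(x)$ is the difference of the values of $G$ at $x_i=1$ and at $x_i=0$. So $u_i\partial_iG(x)$ has an unbiased estimate of absolute value at most $4n(2+\sum_ju_ix_j/u_j)\OPT$.

The entry $w_i(q)$ is a sum of three terms. Each is a value or a one-dimensional integral of $\partial_iG$ with bounded weight, and we sample each integration variable uniformly. Every point $x$ that occurs satisfies $x_j=O(q_j/q_i)$ for all $j$. Indeed, $x_j\le Mq_j/\theta$ for $j\in D$, while for $j\in S$ either $x_j\le Tq_j$, or $x_j=1$ and $q_j\ge q_i$. Since $q_j\le u_j$ and $q_i\ge\epsilon u_i/n$, we get $u_ix_j/u_j=O(n/\epsilon)$.
\end{proof}

\section{Partition Matroid Constraint: Hardness}
In this section $P=p\,P(\mathcal M)$, where $\mathcal M$ is a partition matroid with two parts. The solution we compare with has the form $p\one_O$ for an independent set $O$. The bounds therefore also apply to the problem of Theorem \ref{thm:matroid}.

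\subsection{Hiding a solution}
Fix rational numbers $\nu,q\in(0,1)$. Following \cite{CGLSZ27}, call a smooth function $J\colon[0,M]^4\to\mathbb R_+$ \emph{balanced} if all its second partial derivatives are non-positive and, at every diagonal point $(s',s',s,s)$,
\[
\partial_1J=\nu(\partial_1J+\partial_2J),\qquad \partial_3J=q(\partial_3J+\partial_4J).
\]
The next lemma is the argument of \cite{V13,CGLSZ27}, written for a scaled polytope.

\begin{lemma}\label{lem:hide}
Let $J$ be balanced with $J(1,0,1,0)>0$. Any algorithm whose factor exceeds
\[
\max_{s'\le\nu,\ s\le q}\ \frac{J(s',s',s,s)}{J(1,0,1,0)}
\]
by a positive constant needs $e^{\Omega(n)}$ value queries for infinitely many $n$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the linear map that replaces $x_1$ and $x_2$ by $\nu x_1+(1-\nu)x_2$, and $x_3$ and $x_4$ by $qx_3+(1-q)x_4$. Put $H=J-J\circ\Pi$ and $\delta(x)=\|x-\Pi x\|_2$. By balance, $H$ and $\nabla H$ vanish on the diagonal. Hence $|H|=O(\delta^2)$ and $\|\nabla H\|=O(\delta)$.

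Fix a smooth non-decreasing $\varphi_0$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For small $\epsilon>0$ let $\varphi=\varphi_0(\epsilon\ln(\delta/\epsilon))$, with $\varphi=0$ on the diagonal. Its first and second derivatives are $O(\epsilon/\delta)$ and $O(\epsilon/\delta^2)$. So the Hessian of $J\circ\Pi+\varphi H$ is $(1-\varphi)\nabla^2(J\circ\Pi)+\varphi\nabla^2J+O(\epsilon)$, and the first two matrices have non-positive entries. For a large constant $c$, the function
\[
\hat J(x)=J(\Pi x)+\varphi(x)H(x)+c\epsilon\big(16M^2-(\one\cdot\Pi x)^2\big)
\]
is therefore non-negative and has non-positive second derivatives. It is within $O(\epsilon)$ of $J$, and $\hat J(x)=\hat J(\Pi x)$ whenever $\delta(x)\le\epsilon e^{-1/\epsilon}$.

Let the two parts have $m$ elements each, with integer capacities $\nu m$ and $qm$. Let $O$ be a uniformly random base. It splits $X$ into four classes: the first part inside and outside $O$, and the second part inside and outside $O$. For $A\subseteq X$, let $x(A)$ be $M$ times the vector of the fractions of these classes that belong to $A$. Then $f_O(A)=\hat J(x(A))$ is non-negative and submodular, and $f_0(A)=\hat J(\Pi x(A))$ does not depend on $O$. By Hoeffding's inequality for sampling without replacement, each fixed $A$ has $f_O(A)\ne f_0(A)$ with probability $e^{-\Omega(m)}$.

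Fix the random bits of the algorithm and let $y\in P$ be its output on $f_0$. Suppose it makes at most $e^{c'm}$ queries, for a small enough $c'>0$. Then with probability $1-o(1)$ it also outputs $y$ on $f_O$. Moreover,
\[
\mathbf E_OF_O(y)=F_0(y)+o(1)\le\max_{s'\le\nu,\ s\le q}\hat J(s',s',s,s)+o(1),
\]
since the fractions in a random set concentrate around their means. For the same reason $F_O(p\one_O)=\hat J(1,0,1,0)+o(1)$. Taking $\epsilon$ small and then $m$ large proves the lemma.
\end{proof}

\subsection{The Instance}\label{sec:instance}
Fix a rational $q\in[0.45,0.5]$ and put $L=1+1/(e\beta)$. Let $k$ be either identically zero or
\begin{equation}\label{eq:k}
k(t)=\tfrac14e^{-L}\ln(1+e^{L-t}).
\end{equation}
The first choice already gives the bound $\alpha$. The second gives the exponentially small improvement. Let $\mu$ solve $\dot\mu=-\mu+qk$ with $\mu(0)=1$, that is,
\[
\mu(t)=e^{-t}+q\int_0^te^{\tau-t}k(\tau)\,d\tau .
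\]
Take a rational $\nu\in(0,1/(1+e^L)]$; in particular $\nu<1/6$. For a large number $\Lambda$ put
\[
\zeta(s)=\frac{\ln(1+e^{\Lambda(1-s)})}{\ln(1+e^{\Lambda})},\qquad \xi(s)=M-s-\zeta(s)+\zeta(M).
\]
On $[0,M]$ the function $\zeta$ is smooth, positive and convex, with $\zeta(0)=1$ and $-1\le\zeta'\le0$. It tends uniformly to $\max\{1-s,0\}$ as $\Lambda\to\infty$. The function $\xi$ is non-negative and non-increasing.

Write $a=\zeta(x_1)$, $b=\zeta(x_2)$ and $t=\nu^{-1}\ln(1/b)\ge0$. Define four functions of $(x_1,x_2)$:
\begin{align*}
A_0&=1-\frac ab\,e^{-(1-q)t},& B_0&=1-e^{-(1-q)t},\\
A_1&=1-\frac ab\,\mu(t),& B_1&=1-k(t)-\frac ab\big(\mu(t)-k(t)\big).
\end{align*}

\begin{lemma}\label{lem:AB}
These four functions are non-negative and non-decreasing, and their second partial derivatives are non-positive. Moreover $A_1\ge A_0$ and $B_1\ge B_0$. When $x_1=x_2$ and $j\in\{0,1\}$, we have $A_j=B_j$, and $U_j=(1-q)A_j+qB_j$ satisfies $\partial_1U_j=\nu(\partial_1U_j+\partial_2U_j)$.
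\end{lemma}
\begin{proof}
Each function has the form $1-\sigma(b)-a\omega(b)$ with $\sigma(1)+\omega(1)=1$. Since $\zeta$ is non-increasing and convex, the first assertion follows once $\sigma$ and $\omega$ are shown to be non-negative, non-decreasing and convex on $(0,1]$. For $A_0$ and $B_0$ they are zero or powers of $b$ with exponent at least $1$.

In general, a function $\Psi(t)$ is non-decreasing and convex in $b=e^{-\nu t}$ if $\dot\Psi\le0$ and $\ddot\Psi+\nu\dot\Psi\ge0$. For \eqref{eq:k},
\[
-\dot k=\frac{e^{-t}}{4(1+e^{L-t})},\qquad \ddot k=\frac{-\dot k}{1+e^{L-t}},
\]
so $k$ passes this test by the choice of $\nu$. For either choice of $k$, the numbers $k$, $-\dot k$ and $\ddot k$ lie in $[0,e^{-t}/4]\subseteq[0,\mu/4]$. Since $q\le1/2$, both $\phi=\mu$ and $\phi=\mu-k$ satisfy
\[
0\le\phi\le\mu,\qquad \tfrac58\mu\le-\dot\phi\le\mu,\qquad \ddot\phi\ge\tfrac12\mu .
\]
Then $\Psi=\phi/b=\phi e^{\nu t}$ has $\dot\Psi=(\dot\phi+\nu\phi)e^{\nu t}\le0$ and $\ddot\Psi+\nu\dot\Psi=(\ddot\phi+3\nu\dot\phi+2\nu^2\phi)e^{\nu t}\ge0$. This covers $A_1$ and $B_1$.

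From $\dot\mu\le-\frac78\mu$ we get $\mu\le\mu/b\le e^{-(7/8-\nu)t}\le e^{-(1-q)t}$. This gives $A_1\ge A_0$. It also gives $B_1\ge B_0$, because $1-B_1\le\mu/b$.

When $a=b$ we have $A_1=B_1=1-\mu(t)$, whose derivative along the line $a=b$ is $\dot\mu/(\nu b)$. The derivative of $U_1$ in $a$ alone is $-(\mu-qk)/b=\dot\mu/b$, as required. The case $j=0$ is the same computation with both $\mu$ and $k$ replaced by $e^{-(1-q)t}$.
\end{proof}

Our function is $J=J_1+\lambda J_2$, where
\begin{align*}
J_1&=q\big(\zeta(x_3)B_0+\xi(x_3)B_1\big)+(1-q)\big(\zeta(x_4)A_0+\xi(x_4)A_1\big),\\
J_2&=M\big(1-\zeta(x_3)\zeta(x_4)^{(1-q)/q}\big)-qx_3-(1-q)x_4+c_\Lambda,\\
\lambda&=\frac{1-e^{q-1}}{Me^{q-1}/q-1}>0,
\end{align*}
and $c_\Lambda\ge0$ is the least constant that makes $J_2$ non-negative. As $\Lambda\to\infty$, the first term of $J_2$ tends uniformly to a function that is at least $M\min\{1,\max\{x_3,x_4\}\}\ge\max\{x_3,x_4\}$. Hence $c_\Lambda\to0$.

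\begin{lemma}\label{lem:J}
The function $J$ is balanced.
\end{lemma}
\begin{proof}
In $J_1$ the four functions of Lemma \ref{lem:AB} have non-negative, non-increasing coefficients. So $J_1\ge0$, and every second derivative that involves $x_1$ or $x_2$ is non-positive. The remaining ones are
\[
\partial_{34}J_1=0,\qquad \partial_{33}J_1=q\zeta''(x_3)(B_0-B_1)\le0,\qquad \partial_{44}J_1=(1-q)\zeta''(x_4)(A_0-A_1)\le0 .
\]
When $x_3=x_4$ we have $J_1=\zeta U_0+\xi U_1$, which gives the first balance equation. The second follows from $A_j=B_j$.

In $J_2$, the factors $\zeta(x_3)$ and $\zeta(x_4)^{(1-q)/q}$ are positive, non-increasing and convex, because $q\le1/2$. So its second derivatives are non-positive. It does not depend on $x_1$ or $x_2$, and differentiation gives $(1-q)\partial_3J_2=q\,\partial_4J_2$ when $x_3=x_4$.
\end{proof}

\begin{theorem}\label{thm:hard}
Exponentially many value queries are needed to exceed either of the following factors by a positive constant:
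\[
\text{(a)}\quad\alpha-\frac{\cE}{40}\quad\text{if }p\le0.28;\qquad\qquad
\text{(b)}\quad\frac{1-1/e-p(1-e^{-1/2})}{1-p/2}\quad\text{if }p\le1/2 .
\]
\end{theorem}
\begin{proof}
We evaluate the ratio of Lemma \ref{lem:hide}, letting first $\Lambda\to\infty$ and then $\nu\to0$. The denominator tends to
\[
V_1=(1+\lambda)(M-q)-(M-1)q\,k(0)>0 .
\]
On the diagonal $J$ is non-decreasing in $s'$, and $s'=\nu$ corresponds in the limit to $t=1$. The limiting value at $(\nu,\nu,s,s)$, uniformly for $s\le q$, is
\[
(1-s)(1-e^{q-1})+(M-1)(1-\mu(1))+\lambda\big(M-M(1-s)^{1/q}-s\big).
\]
This is concave in $s$. By the choice of $\lambda$, its derivative vanishes at $s=1-e^{-q}$. So the numerator tends to
\[
V_0=(1+\lambda)\big(M(1-1/e)-1+e^{-q}\big)-(M-1)q\int_0^1e^{t-1}k(t)\,dt .
\]
Thus no factor above $V_0/V_1$ is achievable. By continuity this also holds for irrational $q\in[0.45,0.5]$. Taking $q=1/2$ and $k=0$ proves (b).

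For (a), note that $e^{-1/2}+0.28(1-\frac32e^{-1/2})<1-1/e$. So $\alpha>e^{-1/2}$, and we may take $q=q^*<1/2$. Let $k$ be as in \eqref{eq:k}. Since $1-e^{-q}=\alpha q+\gamma$ and $M\beta=\gamma$, we have $M(1-1/e)-1+e^{-q}=\alpha(M-q)$. Hence
\[
\alpha V_1-V_0=(M-1)q\Big(\int_0^1e^{t-1}k(t)\,dt-\alpha k(0)\Big).
\]
We have $k(t)\ge k(0)-\frac14e^{-L}t$ and $k(0)\ge\frac14e^{-L}L$. So the last bracket is at least
\[
\beta k(0)-\frac{e^{-L}}{4e}\ge\frac{e^{-L}}4\Big(\beta L-\frac1e\Big)=\frac{\cE}{4e}.
\]
Finally, $M\ge3.57$ and $e^{q-1}/q\ge1.2$ give $\lambda\le0.43/3.28<0.14$, and $V_1\le(1+\lambda)M$. Therefore
\[
\alpha-\frac{V_0}{V_1}\ge\frac{(1-p)q}{1+\lambda}\cdot\frac{\cE}{4e}\ge\frac{0.72\cdot0.45}{1.14\cdot4e}\,\cE>\frac{\cE}{40}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AD26} V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
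\bibitem{AL26} V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
\bibitem{BF24} N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC 2024.
\bibitem{CCPV11} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{CVZ14} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{CGLSZ27} S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{FFS11} S. Fadaei, M. Fazli and M. Safari. Maximizing non-monotone submodular set functions subject to different constraints: combined algorithms. \emph{Oper. Res. Lett.} 39, 2011.
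\bibitem{FK26} M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
\bibitem{FNS11} M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS 2011.
\bibitem{HK12} E. Hazan and S. Kale. Projection-free online learning. ICML 2012.
\bibitem{MF22} L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. NeurIPS 2022.
\bibitem{OV11} S. Oveis Gharan and J. Vondr\'ak. Submodular maximization by simulated annealing. SODA 2011.
\bibitem{PA24} M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. NeurIPS 2024.
\bibitem{V13} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.} 42, 2013.
\end{thebibliography}

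\end{document}
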